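# Policy Updates in Layered Markov Decision Processes Are Governed by the Bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a learner must change its deterministic policy in an unknown layered Markov decision process (MDP) with $L$ steps, $A$ actions, layer sizes $X_0,\dots,X_L$, and $X$ states in total. Known bounds are proportional to $XA$. We show that the correct quantity is $W=A\sum_{h<L}\min_{k\le h}X_kA^{h-k}$, which can stay bounded as $X\to\infty$. An algorithm based on linear programming makes at most $3W\lceil\log_2\log_2T\rceil$ updates in $T$ episodes and attains the minimax regret $\widetilde O(L\sqrt{XAT})$, up to a lower-order term. Conversely, for every choice of interior layer sizes of at least two, $\Omega(W\log\log T)$ updates are necessary for $\widetilde O(\sqrt T)$ regret. The same algorithm adapts to bottlenecks that it is not told about: up to a factor $\log(XA)$, the layer sizes in $W$ can be replaced by the ranks of the unknown transition matrices.

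***Keywords:*** Markov decision process, online reinforcement learning, switching cost, occupancy measure, linear programming.

## I. Introduction

In many applications of reinforcement learning, running a policy is cheap but replacing it is expensive, because each new decision rule must be computed, checked, and installed. A learner should therefore be judged both by its regret and by its number of policy updates.

Leon and Etesami [1] study both criteria in layered episodic MDPs. Their algorithm solves a linear program over occupancy measures, has regret $\widetilde O(LX\sqrt{AT})$, and updates its policy $O(XA\log T)$ times. Their model allows layers of different sizes, and their confidence radii use these sizes. Their update count, however, charges every state equally. In this paper, we ask *how the necessary number of updates depends on the sizes of the individual layers*.

Specifically, define

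$$
w_h=\min_{0\le k\le h}X_kA^{h-k},\qquad W=A\sum_{h=0}^{L-1}w_h\le XA. \tag{1}
$$

The number $w_h$ is the largest number of states of layer $h$ that can be reachable when transitions are deterministic. We prove that the answer is $\Theta(W\log\log T)$. Random transitions can make far more states reachable, and those states do increase the regret. They do not increase the worst-case number of updates.

### A. Related Works

The $O(XA\log T)$ count comes from the doubling rule of UCRL2 [2]. It is compatible with the minimax regret $\widetilde\Theta(L\sqrt{XAT})$ [3], [4], and for equal layers this holds for every $T$ [5].

The study of switching cost for deterministic policies was initiated in [6]. The closest work is that of Qiao, Yin, Min, and Wang [7], who consider layers of equal size $S$. In our notation, they obtain regret $\widetilde O(L^{3/2}X\sqrt{AT})$ with $O(XA\log\log T)$ updates. They also prove that this many updates are necessary when $S\le A^{L/2}$. Our lower bound adapts their embedding of a bandit, together with the arguments for bandits in [8], [9]. Our main contribution is the upper bound.

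With randomized policies, $O(L+\log\log T)$ batches suffice for minimax regret up to lower-order terms [10]. A batch then mixes many deterministic policies, and the generic bound on their number is of order $XA$. Update counts independent of $X$ are known for linear MDPs when the features are given to the learner [11]. Our learner is given no features.

We use several existing ideas. Enumerating short action sequences goes back to [12]. Maximizing an occupancy divided by a regret-based cost is the policy-cover form of inverse gap weighting [13], which uses one policy for each state-action pair. Barycentric spanners [14], combined with the removal of rarely reached states, give policy covers in low-rank MDPs [15]. We also use action elimination [16] and potential-based reward shaping [17].

### B. Contributions

- We reduce the number of updates from $O(XA\log\log T)$ to $O(W\log\log T)$, with a minimax leading term in the regret. This count is optimal up to an absolute constant for every sequence of interior layer sizes $X_h\ge2$.
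- We show that the same algorithm makes $O(W(P)\log(XA)\log\log T)$ updates, where $W(P)\le W$ depends on the unknown transition function. For example, $W(P)\le LdA$ if every transition matrix has rank at most $d$.

The difficulty is to make a short list of policies explore as efficiently as an unrestricted mixture. Two facts resolve it. First, any list that covers all pairs becomes a nearly optimal experimental design once its length is doubled (Lemma 2). Second, after action elimination, logarithmically many consecutive layers can be explored exhaustively at only twice the cost of reaching them (Lemma 4).

**Notations:** We write $z=(x,a)$ for a state-action pair and use $\widetilde O$ to hide polynomials in $\log(XAT/\delta)$, where $\delta\in(0,1)$ is the confidence parameter. Vector and matrix inequalities are entrywise. Throughout, $A\ge2$, $T\ge4$, and

$$
D=XA,\qquad \ell=\log\frac{5D^3T^2}{\delta},\qquad J=\lceil\log_2\log_2T\rceil,\qquad \alpha=\frac1{8\log_2D}.
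$$

We often use $L<X\le D/2$.

## II. Problem Formulation

**Assumption 1.** The state space is a disjoint union of known layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$ of sizes $X_0,\dots,X_L$. Playing a pair $z$ in layer $h<L$ produces a reward in $[0,1]$ with mean $r(z)$ and a state in $\mathcal X_{h+1}$ with distribution $P(\cdot|z)$. The law of this outcome depends only on $z$ and is unknown.

A *policy* is a deterministic map from states to the action set $\mathcal A$. Let $V(\pi)$ be its expected total reward, and fix a policy $\pi^*$ that is optimal from every state. In episode $t$, the learner chooses $\pi_t$, possibly at random, and observes the trajectory and its rewards. Its regret and its number of updates are

$$
\mathtt{Reg}_T=\sum_{t=1}^T\big(V(\pi^*)-V(\pi_t)\big),\qquad \mathtt{Upd}_T=\big|\{t<T:\pi_{t+1}\ne\pi_t\}\big|.
$$

**Definition 1.** For $1\le k<L$, let $P_{k-1}$ be the transition matrix from the pairs of layer $k-1$ to the states of layer $k$. The *effective size* of layer $k$ is

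$$
d_k=\min\{\Lambda\cdot\operatorname{rank}M:\ \Lambda\ge1,\ \ 0\le M\le P_{k-1}\le\Lambda M\},
$$

and $d_0=1$. Define $w_h(P)$ and $W(P)$ by (1), with $d_k$ in place of $X_k$.

Since $1\le d_k\le\operatorname{rank}P_{k-1}\le X_k$, we have $W(P)\le W$. In both versions of (1), a minimizing index $k$ satisfies $A^{h-k}\le X$, and hence

$$
h-k+1\le\log_2D. \tag{2}
$$

## III. Preliminaries: Occupancy Measures Behind a Bottleneck

The algorithm keeps a nonempty set of *allowed* actions at each state. These sets only shrink. A policy or path is allowed if all its actions are allowed.

A *kernel* is a layered transition function whose rows sum to at most one. Missing mass ends the episode. For a kernel $P'$, let $q^{P',\pi}(z)$ and $q^{P',\pi}(x)$ be the probabilities of visiting $z$ and $x$. A subscript $y$ indicates that the process starts at $y$. We use the standard simulation identity

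$$
q^{P',\pi}-q^{P'',\pi}=\sum_{z,y}q^{P'',\pi}(z)\,(P'-P'')(y|z)\,q_y^{P',\pi}. \tag{3}
$$

We abbreviate $q^\pi=q^{P,\pi}$ and $\hat q^\pi=q^{\hat P,\pi}$, where $\hat P$ is the algorithm's current kernel. For a reward function $f$, let $V_f$ and $Q_f$ be the optimal value functions under $\hat P$ and the allowed actions. The gaps $g_f(x,a)=V_f(x)-Q_f(x,a)\ge0$ satisfy

$$
V_f(x_0)-\langle\hat q^\pi,f\rangle=\langle\hat q^\pi,g_f\rangle. \tag{4}
$$

Fix $k\le h$ and an allowed *reference policy* $\hat\pi$. For an allowed policy $\rho$ and a word $\omega=(\omega_k,\dots,\omega_h)\in\mathcal A^{h-k+1}$, define the policy $\rho[\omega]$ as follows. It follows $\rho$ before layer $k$. In each layer $i\in[k,h]$, it plays $\omega_i$ wherever $\omega_i$ is allowed. Everywhere else, it follows $\hat\pi$.

**Proposition 1.** *Fix any kernel $P'$, allowed policies $\pi,\rho_1,\dots,\rho_p$, and weights $\lambda_i\ge0$. Suppose that $q^{P',\pi}(x)\le\sum_i\lambda_iq^{P',\rho_i}(x)$ for all $x\in\mathcal X_k$. Then every allowed pair $z$ of layer $h$ satisfies*

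$$
q^{P',\pi}(z)\le\sum_{i,\omega}\lambda_i\,q^{P',\rho_i[\omega]}(z).
$$

*Proof.* Let $\Gamma(x,z)$ be the sum, over allowed state-action paths from $x$ to $z$, of the product of their transition probabilities. Then $q^{P',\pi}(z)\le\sum_{x\in\mathcal X_k}q^{P',\pi}(x)\Gamma(x,z)$. Each such path is consistent with the word formed by its own actions. Therefore $\sum_\omega q^{P',\rho_i[\omega]}(z)\ge\sum_{x\in\mathcal X_k}q^{P',\rho_i}(x)\Gamma(x,z)$. ∎

## IV. Algorithm

Algorithm 1 has two stages. The first reduces the problem to an MDP with a known kernel and unknown rewards. The second learns these rewards at the minimax rate. The subroutines are described below, and the lemmas are proved in the appendices.

> **Algorithm 1** (execution stops after $T$ episodes)
>
> 1. If $T<2^{13}D^{10}$, play one policy throughout. Otherwise, allow all actions.
> 2. Set $\eta_0=1/4$ and $\eta_*=D^2T^{-2/5}$. For $i=1,\dots,J$, set $\eta_i=\sqrt{\eta_{i-1}\eta_*}$ and run Explore$(\eta_i)$.
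> 3. Keep $\hat P$, $U$, and $\theta$ from the last call, and write $\eta=\eta_J$.
> 4. Set $\hat b\equiv0$, $\beta\equiv L$, $\epsilon_0=L^2/\alpha$, and $\epsilon_*=(L\sqrt{D/T}+4D\eta^2)/\alpha$.
> 5. For $i=1,\dots,J$, set $\epsilon_i=\sqrt{\epsilon_{i-1}\epsilon_*}$ and run Refine$(\epsilon_{i-1},\epsilon_i)$.
> 6. In the remaining episodes, play an allowed policy that is optimal for $(\hat P,\hat b)$.

### A. Linear Programming for Covers and Designs

Suppose that we are given $\hat P$, a threshold $\theta>0$, a reference policy $\hat\pi$, and a *cost* $c(\pi)=1+\langle\hat q^\pi,\gamma\rangle$ with $\gamma\ge0$. Call $c$ *smooth* if

$$
c(\rho[\omega])\le2c(\rho)
$$

for all allowed $\rho$, all $k\le h$ satisfying (2), and all words $\omega$. The constant cost $c\equiv1$ is smooth.

Let $\phi^\pi=\hat q^\pi/c(\pi)$ be the occupancy per unit cost, and let $\phi^*(z)$ be the maximum of $\phi^\pi(z)$ over allowed policies. A pair is *significant* if $\phi^*(z)\ge\theta$. A list of policies *covers* $z$ if the sum of $\phi^\sigma(z)$ over the list is at least $\phi^*(z)/2$.

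Maximizing $\langle\phi^\pi,f\rangle$ is a linear-fractional program over the occupancy polytope, so it reduces to a linear program. If its value is $\lambda$, backward induction for the reward $f-\lambda\gamma$ returns a deterministic maximizer.

The subroutine **Cover**$(h)$ returns the shorter of the following two lists.

- *Explicit list.* Let $k$ attain $w_h$. For each $x\in\mathcal X_k$, choose $\rho_x$ maximizing $\hat q^\rho(x)/c(\rho)$. List all policies $\rho_x[\omega]$.
- *Greedy list.* Start from the empty list. While the set $\mathcal U$ of uncovered significant pairs of layer $h$ is nonempty, append a policy $\sigma$ maximizing $\sum_{z\in\mathcal U}\phi^\sigma(z)/\phi^*(z)$.

**Lemma 1.** *Cover$(h)$ has at most $Aw_h$ policies. If $c$ is smooth, it covers all significant pairs of layer $h$. Suppose in addition that some kernel $P^\circ$, obtained by setting columns of $P$ to zero, satisfies*

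$$
\hat q^\pi\le q^{P^\circ,\pi}\le2\hat q^\pi+\frac\theta{2D} \tag{5}
$$

*on layer $h$ for all allowed $\pi$. Then Cover$(h)$ has at most $24Aw_h(P)\log_2(2D)$ policies.*

The subroutine **Design** concatenates Cover$(0),\dots,$Cover$(L-1)$ into a list of length $m$. Let $\mathcal S$ be the set of significant pairs, and let $F$ denote the sum of $\phi^\sigma$ over the current list. Design then appends $m$ more policies, one at a time, each maximizing $\sum_{z\in\mathcal S}\phi^\sigma(z)/F(z)$.

**Lemma 2.** *If $c$ is smooth, the final list satisfies $\sum_{z\in\mathcal S}\phi^\pi(z)/F(z)\le2D\ell/m$ for every allowed $\pi$.*

### B. Confidence Radii

Consider $N$ i.i.d. observations in an interval of length $R$, with variance $v$, sample mean $\bar Y$, and sample variance $\hat v$ (normalized by $N$). Set $\mathrm{rad}=\sqrt{2\hat v\ell/N}+3R\ell/N$. With probability at least $1-4e^{-\ell}$,

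$$
|\bar Y-\mathbb EY|\le\mathrm{rad}\le2\sqrt{v\ell/N}+5R\ell/N. \tag{6}
$$

The first inequality fails with probability at most $3e^{-\ell}$ by [18, Theorem 1]. The second follows from $\hat v\le N^{-1}\sum_j(Y_j-\mathbb EY)^2\le2v+R^2\ell/N$, a Chernoff bound that fails with probability at most $e^{-\ell}$.

The algorithm collects data in at most $(L+1)J$ *batches*. The policies and run lengths of a batch are fixed at its start, and each estimate uses only its own batch. At most $X+2$ statistics are estimated at each pair. Let $\mathcal E$ be the event that, in every completed batch:

- inequality (6) holds for every estimate; and
- every pair whose conditionally expected number of visits is at least $8\ell$ receives at least half of that number.

Generate each batch from fresh i.i.d. sequences of outcomes, one sequence for each pair. A union bound over $N\le T$, together with the Chernoff bound for visit counts, gives $\Pr(\mathcal E)\ge1-5D^3T^2e^{-\ell}=1-\delta$.

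### C. Reduction to a Known Kernel

The subroutine **Explore**$(\eta)$ sets

$$
\theta=\eta^2/X,\qquad n=\lceil288LX^3D\ell/\eta^2\rceil,
$$

and starts from $\hat P=0$ and $\hat r=0$. For $h=0,\dots,L-1$, it performs three steps.

1. Compute $\hat\mu(x)=\max_\pi\hat q^\pi(x)$ over allowed policies for $x\in\mathcal X_h$. If $\hat\mu(x)<\theta$, *discard* $x$: set its column of $\hat P$, and $\hat\mu(x)$, to zero.
2. Run each policy of Cover$(h)$ for $n$ episodes, using $c\equiv1$ and any allowed reference policy.
3. For each visited pair $z$ at a retained state of layer $h$, let $\hat r(z)$ be the sample mean of the reward. Let $\hat P(y|z)=\max\{0,\bar P(y|z)-\mathrm{rad}\}$, where $\bar P(y|z)$ is the empirical frequency and $R=1$.

Finally, it sets $U=V_{\hat r}$ and disallows every pair with $\hat\mu(x)g_{\hat r}(x,a)>6D\eta$.

At a step with realized reward $r_h$, define the *shaped reward* $Y_h=r_h+U(x_{h+1})-U(x_h)$. Let $b(z)$ and $v(z)$ be its true mean and variance at the pair $z$. Since $0\le U\le L-h$ on layer $h$, we have $|b|\le L$, and given $z$ the shaped reward lies in an interval of length $L$.

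**Lemma 3.** *Let $\eta\le1/4$, and suppose that $\pi^*$ is allowed when Explore$(\eta)$ starts. On $\mathcal E$, the following hold.*

1. *Inequality (5) holds on each layer from the time that layer is covered. In particular, $\hat q^\pi\le q^\pi$.*
2. *At the end, $\pi^*$ is still allowed, and every allowed $\pi$ satisfies $V(\pi^*)-V(\pi)\le3D^2\eta$.*
3. *At the end, every allowed $\pi$ satisfies $|V(\pi)-U(x_0)-\langle\hat q^\pi,b\rangle|\le3D^2\eta^{3/2}$. If $\eta\le1/(16D^2)$, then also $\langle\hat q^\pi,v\rangle\le3L^2$.*

Because the error in part 3 is of order $\eta^{3/2}$, the kernel $\hat P$ never has to be estimated again.

### D. Elimination and Refinement

Among the policies allowed at the end of the first stage, let $\pi^\dagger$ be optimal from every state for $(\hat P,b)$. Put $\Delta(\pi)=\langle\hat q^{\pi^\dagger}-\hat q^\pi,b\rangle$. We say that estimates $(\hat b,\beta)$ are *$\epsilon$-accurate* if $\pi^\dagger$ is allowed, $|\hat b-b|\le\beta$, and

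$$
\langle\hat q^\pi,\beta\rangle\le\alpha\big(\epsilon+\Delta(\pi)\big)\quad\text{for all allowed }\pi. \tag{7}
$$

The subroutine **Refine**$(\epsilon,\epsilon')$ performs four steps.

1. Let the reference policy $\hat\pi$ be optimal from every state for $(\hat P,\hat b)$. Set $\hat\Delta(\pi)=\langle\hat q^\pi,g_{\hat b}\rangle$ and $c(\pi)=1+\hat\Delta(\pi)/\epsilon$.
2. Simultaneously disallow all pairs with $Q_{\hat b+\beta}(x,a)<V_{\hat b-\beta}(x)$.
3. Set $n=D\ell^2\big(112L/(\alpha\epsilon')\big)^2$. Run each of the $2m$ policies $\sigma$ of Design for $\lceil n/(m\,c(\sigma))\rceil$ episodes.
4. At each pair, replace $(\hat b,\beta)$ by the sample mean and radius of the shaped reward, with $R=L$. Use $(0,L)$ instead if there is no sample or the radius exceeds $L$.

**Lemma 4.** *Suppose that $(\hat b,\beta)$ is $\epsilon$-accurate.*

1. *Every allowed $\pi$ satisfies $\frac12\epsilon c(\pi)\le\epsilon+\Delta(\pi)\le2\epsilon c(\pi)$.*
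2. *After step 2, both $\pi^\dagger$ and $\hat\pi$ are allowed, and $c$ is smooth.*
3. *If $\eta\le1/(16D^2)$, $\epsilon'\le\epsilon$, and $4D\eta^2\le\alpha\epsilon'\le L$, then on $\mathcal E$ the new estimates are $\epsilon'$-accurate.*

## V. Main Results

We first bound the regret and the number of updates of Algorithm 1, and then prove the matching lower bound.

**Theorem 1.** *Algorithm 1 always satisfies $\mathtt{Upd}_T\le3W\lceil\log_2\log_2T\rceil$. With probability at least $1-\delta$, it also satisfies*

$$
\mathtt{Upd}_T\le72\,W(P)\log_2(2XA)\,\lceil\log_2\log_2T\rceil
$$

*and*

$$
\mathtt{Reg}_T\le\widetilde O\Big(L\sqrt{XAT}+L(XA)^6T^{2/5}\Big).
$$

*Its planning consists of $\operatorname{poly}(X,A)\log\log T$ linear programs and backward inductions of polynomial size.*

*Proof.* If $T<2^{13}D^{10}$, there are no updates and $\mathtt{Reg}_T\le LT=O(LD^6T^{2/5})$. Assume from now on that $T\ge2^{13}D^{10}$.

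By Lemma 1, each call of Explore runs at most $W$ policies, and each call of Refine runs at most $2W$. One more policy is played at the end. This gives the first bound. The proof of Lemma 1 also shows that each greedy list has length $O(D)$, which gives the claim about planning.

For the remaining claims, work on $\mathcal E$. The ratios $\eta_0/\eta_*$ and $\epsilon_0/\epsilon_*$ lie in $[1,T]$, and each round replaces the current ratio by its square root. Hence

$$
\eta\le2\eta_*\le\frac1{16D^2},\qquad\epsilon_J\le2\epsilon_*.
$$

Moreover, $\alpha\epsilon_*\le1$, so $4D\eta^2\le\alpha\epsilon_i\le\alpha\epsilon_1=L\sqrt{\alpha\epsilon_*}\le L$ for $i\ge1$. The initial estimates are $\epsilon_0$-accurate. By induction, Lemmas 3 and 4 apply to every call. Thus every cost is smooth and (5) always holds, so Lemma 1 gives the second bound on $\mathtt{Upd}_T$.

By Lemma 3(3), an episode played with $\pi$ after the first stage has regret at most $\Delta(\pi)+6D^2\eta^{3/2}$. We accordingly decompose

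$$
\mathtt{Reg}_T\le\text{Explore}+\text{Bias}+\text{Refine}+\text{Commit}.
$$

**Bounding Explore:** Call $i$ uses at most $19D^6\ell/\eta_i^2$ episodes. Each has regret at most $3D^2\eta_{i-1}$, by Lemma 3(2) if $i>1$ and trivially if $i=1$. Since $\eta_i^2=\eta_{i-1}\eta_*$, the total is at most $57JD^8\ell/\eta_*=57J\ell D^6T^{2/5}$.

**Bounding Bias:** This term is $6TD^2\eta^{3/2}\le17D^5T^{2/5}$.

**Bounding Refine:** In call $i$, Lemma 4(1) gives $\Delta(\sigma)\le2\epsilon_{i-1}c(\sigma)$. Rounding the run lengths adds at most $2m\le2D$ episodes, each with regret at most $L$. The call therefore contributes at most

$$
4\epsilon_{i-1}n+2DL=O\Big(\frac{D\ell^2L^2}{\alpha^2\epsilon_*}+DL\Big)=\widetilde O(L\sqrt{DT}).
$$

There are $J$ calls.

**Bounding Commit:** The final policy has $\hat\Delta=0$, so Lemma 4(1) gives $\Delta\le\epsilon_J$. Its contribution is at most $2T\epsilon_*=\widetilde O(L\sqrt{DT}+D^5T^{1/5})$.

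Adding the four bounds completes the proof. ∎

**Theorem 2.** *Fix any layer sizes with $X_h\ge2$ for $1\le h<L$. There is a deterministic transition function for which the following hold, even if it is known to the learner.*

1. *A learner that never uses more than $W/8$ policies has $\mathbb E\,\mathtt{Reg}_T\ge T/2$ for some rewards.*
2. *Suppose that a learner has $\mathbb E\,\mathtt{Reg}_T\le R$ for all Bernoulli rewards, where $R\ge\sqrt T$. Then for some rewards,*

$$
\mathbb E\,\mathtt{Upd}_T\ge\frac W{16}\left\lfloor\log_2\frac{\log T}{\log(10^4R^2/T)}\right\rfloor.
$$

*In particular, regret $\sqrt T(\log T)^{O(1)}$ requires $(\frac1{16}-o(1))W\log_2\log_2T$ updates as $T\to\infty$.*

*Proof.* Let $u_0=1$ and $u_h=\min\{X_h-1,Au_{h-1}\}$. By induction, $u_h\ge w_h/2$. Call $x_0$ live, and choose $u_h$ live states and one sink in each interior layer. Assign to each live state of layer $h\ge1$ its own live pair of layer $h-1$, which leads to it. Call the remaining live pairs *arms*. Arms and pairs at other states lead to the next sink, or to $x_L$. Only arms give rewards. The number of arms is

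$$
K=1+(A-1)\sum_{h<L}u_h\ge\max\{2,W/4\},
$$

and every policy pulls exactly one arm.

For part 1, set all rewards to zero. At most $K/2$ arms are pulled, so some arm is never pulled with probability at least $1/2$. Giving that arm reward one proves the claim.

For part 2, let $\Pr_0$ refer to the instance in which all arms have mean $1/2$. Let $j_*$ be the value of the floor in the statement, and assume $j_*\ge1$. Set $t_0=1$ and $t_{j+1}=\lfloor100R\sqrt{t_j}\rfloor$. Then $t_j\le(10^4R^2)^{1-2^{-j}}\le T$ for $j\le j_*$. Since $t_j\le R^2$, we also have $t_{j+1}-t_j\ge96R\sqrt{t_j}$.

Fix $j<j_*$ and an arm, and let $B$ be the event that this arm is not pulled in $(t_j,t_{j+1}]$. Let $\Pr_1$ refer to the instance in which its mean is raised by $\tau=1/(12\sqrt{t_j})$. The regret bound gives

$$
\Pr\nolimits_1(B)\le\frac R{\tau(t_{j+1}-t_j)}\le\frac18.
$$

The event $B$ depends on this arm's rewards only through the first $t_j$ of them. Each has relative entropy at most $4\tau^2$ between the two instances. Pinsker's inequality therefore gives $\Pr_0(B)\le1/8+\tau\sqrt{2t_j}\le1/4$.

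Thus, under $\Pr_0$, each of the $j_*$ disjoint intervals contains at least $3K/4-1\ge K/4\ge W/16$ updates in expectation. ∎

**Remark 1.** For $T\ge16$, one may run only $j$ calls of Explore, with $\eta_*=T^{-1/(2-2^{-j})}$, and then play any allowed policy. Lemma 3(2) and the bound on Explore give regret $\widetilde O(jD^8T^{1/(2-2^{-j})})$ with at most $jW$ updates. By Theorem 2(1), the threshold for sublinear regret is therefore $\Theta(W)$ policies.

## VI. Examples

*Equal layers.* If all interior layers have size $S$, then $W=A\sum_{h<L}\min\{S,A^h\}$. This is $\Theta(LSA)$ when $S\le A^{L/2}$, in agreement with [7]. It is at most $2A^L$ for every $S$, so the lower bound of [7] cannot hold without a restriction on $S$.

*One wide layer.* The sizes $(1,S,2,\dots,2,1)$, with $S\ge L\ge3$, can encode $S$ independent $A$-armed bandits whose rewards are multiplied by $L-2$. The regret is then $\Omega(L\sqrt{XAT})$ for $T\ge XA$, while $W\le A(A+2L)$ does not depend on $S$.

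*Hidden bottlenecks.* Suppose that a state consists of one of $d$ stock levels and a customer request, and that the law of the next request depends only on the next stock level. Then $W(P)\le LdA$, however many types of requests there are. The learner need not know which states share a stock level.

*Mixing transitions.* If the entries in each column of each transition matrix are within a factor $\Lambda$ of one another, then $W(P)\le\Lambda LA$, even when the matrices have full rank.

## VII. Conclusion

For all interior layer sizes of at least two, $\Theta(W\log\log T)$ deterministic policy updates are necessary and sufficient for $\widetilde O(\sqrt T)$ regret. This many updates already give the minimax leading term, and the algorithm uses fewer when the transitions have hidden bottlenecks. Our lower-order term is large: it is dominated only when $T\ge(XA)^{55}$. We have not optimized this exponent, and we do not know whether the same update count is compatible with minimax regret for every $T$.

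## Appendix I: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The explicit list has $X_kA^{h-k+1}=Aw_h$ members. By the choice of the $\rho_x$, every allowed $\pi$ satisfies $\hat q^\pi/c(\pi)\le\sum_x\hat q^{\rho_x}/c(\rho_x)$ on the states of layer $k$. Proposition 1 and smoothness give, on layer $h$,

$$
\phi^*(z)\le\sum_{x,\omega}\frac{\hat q^{\rho_x[\omega]}(z)}{c(\rho_x)}\le2\sum_{x,\omega}\phi^{\rho_x[\omega]}(z).
$$

So the explicit list is a cover. The first inequality does not use smoothness, so the denominators in Design are always positive.

For the greedy list, call $\sum_{z\in\mathcal U}\phi^\sigma(z)/\phi^*(z)$ the *gain* of a step. Every step has gain at least one. Each pair contributes at most $3/2$ to all gains together: less than $1/2$ before the step that covers it, and at most one in that step. Hence the procedure ends with a cover after at most $3D/2$ steps.

Now assume (5), and write $q^{\circ\pi}=q^{P^\circ,\pi}$. Let $k$ attain $w_h(P)$. We claim that there are allowed policies $\rho_1,\dots,\rho_p$ and a number $\Lambda$ such that $\Lambda p\le d_k$ and

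$$
\frac{q^{\circ\pi}(x)}{c(\pi)}\le\Lambda\sum_{i=1}^p\frac{q^{\circ\rho_i}(x)}{c(\rho_i)}\qquad\text{for all allowed }\pi\text{ and all }x\in\mathcal X_k. \tag{8}
$$

If $k=0$, take $\Lambda=1$ and a single policy of minimum cost. Otherwise, take $M$ and $\Lambda$ attaining $d_k$, and set to zero the same columns of $M$ as in $P^\circ$. The resulting matrix satisfies $M^\circ\le P^\circ_{k-1}\le\Lambda M^\circ$. The finitely many nonnegative vectors

$$
f_\pi=\sum_{z\text{ in layer }k-1}\frac{q^{\circ\pi}(z)}{c(\pi)}M^\circ(z,\cdot)
$$

span a space of dimension $p\le\operatorname{rank}M$. Choose among them a basis $f_{\rho_1},\dots,f_{\rho_p}$ of maximum volume. By Cramer's rule, every $f_\pi$ has coefficients in $[-1,1]$ in this basis. Nonnegativity gives $f_\pi\le\sum_if_{\rho_i}$, which implies (8).

Put $K=Aw_h(P)\le D$, so that $\Lambda pA^{h-k+1}\le K$. Apply Proposition 1 under $P^\circ$, and then use (5), smoothness, and $c\ge1$. On layer $h$, this gives

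$$
\phi^*(z)\le\Lambda\sum_{i,\omega}\frac{q^{\circ\rho_i[\omega]}(z)}{c(\rho_i)}\le4\Lambda\sum_{i,\omega}\phi^{\rho_i[\omega]}(z)+\frac\theta2.
$$

For significant $z$, it follows that $\Lambda\sum_{i,\omega}\phi^{\rho_i[\omega]}(z)\ge\phi^*(z)/8$. By averaging, every greedy step has gain at least $|\mathcal U|/(8K)$.

Suppose that $|\mathcal U|=N$ at some time. The remaining gains total at most $3N/2$, and each is at least $N/(16K)$ until $|\mathcal U|\le N/2$. Thus $|\mathcal U|$ halves within $24K$ steps. At most $\log_2(2D)$ halvings make $\mathcal U$ empty. ∎

*Proof of Lemma 2.* By Lemma 1, the initial list has $F\ge\phi^*/2$ on $\mathcal S$. Therefore $\phi^\sigma/F\le2$ throughout, and the $m$ additions multiply each $F(z)$ by at most $1+2m$.

Let $\Phi=\max_\pi\sum_{z\in\mathcal S}\phi^\pi(z)/F(z)$. This quantity does not increase as the list grows. Since $\log(1+t)\ge t/2$ on $[0,2]$, each addition raises $\sum_{z\in\mathcal S}\log F(z)$ by at least half the current $\Phi$. The final value thus satisfies $m\Phi/2\le D\log(1+2m)\le D\ell$. ∎

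## Appendix II: Proof of Lemma 3

Let $P^\circ$ be $P$ with the columns of discarded states set to zero. Let $\mu(x)=\max_\pi q^\pi(x)$, over the policies allowed at the start of the call. Put $s=\ell/n$. The choice of $n$ gives

$$
\sqrt s\le\frac\eta{24X^2},\qquad40s\le\sqrt s,\qquad144LX^2s\le\frac\theta{2D}.
$$

**Part 1.** We argue by induction on the layer. Suppose that $\hat P\le P^\circ$ before layer $h$, so that $\hat q^\pi\le q^{P^\circ,\pi}\le q^\pi$ through layer $h$. By Lemma 1, an allowed pair $z=(x,a)$ at a retained state of layer $h$ has at least $n\hat\mu(x)/2\ge n\theta/2\ge8\ell$ expected visits. On $\mathcal E$, it is visited at least $n\hat\mu(x)/4$ times. Then (6) gives

$$
0\le\hat\mu(x)(P^\circ-\hat P)(y|z)\le8\sqrt{\hat\mu(x)P^\circ(y|z)s}+40s,\qquad\hat\mu(x)|\hat r(z)-r(z)|\le3\sqrt s. \tag{9}
$$

This continues the induction. The same inequalities hold trivially at discarded states.

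Let $P^\flat=(1-\frac1{2L})P^\circ$, so that $q^{P^\flat,\pi}\ge q^{P^\circ,\pi}/2$. Using $8\sqrt{ts}\le t/(2L)+32Ls$ in (9), we get $\hat\mu(x)(P^\flat-\hat P)(y|z)\le72Ls$. For a deterministic policy, the sum in (3) has at most $X^2$ nonzero terms. Hence

$$
q^{P^\circ,\pi}\le2q^{P^\flat,\pi}\le2\hat q^\pi+144LX^2s.
$$

This proves (5). On layer $h$, the argument uses only the estimates from earlier layers.

**An additive bound.** The last argument also applies to a state $y$ just before the states of its layer are discarded. So, in the true MDP, the probability that $y$ is the first discarded state visited is at most $2\theta+\theta/(2D)\le3\theta$. Consequently, $q^\pi-q^{P^\circ,\pi}\le3X\theta=3\eta^2$.

Next, apply (3) to $P^\circ$ and $\hat P$ at a pair $z'=(x',a')$. Concatenating policies shows that

$$
\hat\mu(x)\,P^\circ(y|z)\,q_y^{P^\circ,\pi}(z')\le\mu(x').
$$

By (9), each of the at most $X^2$ terms is at most $8\sqrt{\mu(x')s}+40s$. Altogether,

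$$
0\le q^\pi(z')-\hat q^\pi(z')\le\eta\sqrt{\mu(x')}+4\eta^2\le2\eta. \tag{10}
$$

In particular, $\mu\le\hat\mu+2\eta$. By (9) and (10), every policy allowed at the start satisfies

$$
|V(\pi)-\langle\hat q^\pi,\hat r\rangle|\le2D\eta+3X\sqrt s\le3D\eta. \tag{11}
$$

**Part 2.** Fix $x\in\mathcal X_h$ and a policy $\rho$ attaining $\hat\mu(x)$. Let $\pi_1$ and $\pi_2$ both follow $\rho$ before layer $h$. From layer $h$ on, let $\pi_1$ follow $\pi^*$, and let $\pi_2$ act optimally for $(\hat P,\hat r)$. Then $V(\pi_1)\ge V(\pi_2)$. By (4) and (11),

$$
\hat\mu(x)g_{\hat r}(x,\pi^*(x))\le\langle\hat q^{\pi_2}-\hat q^{\pi_1},\hat r\rangle\le6D\eta.
$$

Thus $\pi^*$ stays allowed. For any $\pi$ that stays allowed, (4) and (11) give

$$
V(\pi^*)-V(\pi)\le6D\eta+\langle\hat q^\pi,g_{\hat r}\rangle\le6XD\eta\le3D^2\eta.
$$

**Part 3.** The function $U$ vanishes at discarded states, so

$$
b=(r-\hat r)+(P^\circ-\hat P)U-g_{\hat r}.
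$$

At a pair that stays allowed, (9) gives $\hat\mu(x)|b(z)|\le3\sqrt s+9LX\sqrt s+6D\eta\le\eta+6D\eta$. Since $\mu\le\hat\mu+2\eta$ and $|b|\le L$, we obtain $\mu(x)|b(z)|\le8D\eta$, and hence

$$
\mu(x)b(z)^2\le8DL\eta. \tag{12}
$$

The shaped rewards telescope, so $V(\pi)=U(x_0)+\langle q^\pi,b\rangle$. By (10) and (12),

$$
|\langle q^\pi-\hat q^\pi,b\rangle|\le D\big(\eta\sqrt{8DL\eta}+4L\eta^2\big)\le3D^2\eta^{3/2}.
$$

Finally, the variables $Y_h-b(x_h,a_h)$ are martingale differences, and $|\sum_hY_h|\le L$. Therefore

$$
\langle\hat q^\pi,v\rangle\le\langle q^\pi,v\rangle=\mathbb E\Big[\Big(\sum_h\big(Y_h-b(x_h,a_h)\big)\Big)^2\Big]\le2L^2+2L\langle q^\pi,b^2\rangle\le2L^2+16L^2D^2\eta.
$$

This is at most $3L^2$ when $\eta\le1/(16D^2)$. ∎

## Appendix III: Proof of Lemma 4

**Part 1.** Applying (7) to $\pi$, $\pi^\dagger$, and $\hat\pi$ gives

$$
\Delta(\pi)\le\hat\Delta(\pi)+\alpha\epsilon+\alpha(\epsilon+\Delta(\pi)),
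$$

$$
\hat\Delta(\pi)\le\Delta(\pi)-\Delta(\hat\pi)+\alpha(\epsilon+\Delta(\hat\pi))+\alpha(\epsilon+\Delta(\pi)).
$$

Since $\alpha\le1/16$, the quantities $\epsilon+\Delta(\pi)$ and $\epsilon+\hat\Delta(\pi)=\epsilon c(\pi)$ are within a factor of two. In particular, every policy allowed before step 2 satisfies

$$
\langle\hat q^\pi,\beta\rangle\le2\alpha\big(\epsilon+\hat\Delta(\pi)\big). \tag{13}
$$

**Part 2.** All value functions in this part refer to the actions allowed before step 2. Both $b$ and $\hat b$ lie between $\hat b-\beta$ and $\hat b+\beta$. If $f$ is either of them and $a$ is optimal for $f$ at $x$, then

$$
Q_{\hat b+\beta}(x,a)\ge Q_f(x,a)=V_f(x)\ge V_{\hat b-\beta}(x).
$$

So $\pi^\dagger$ and $\hat\pi$ stay allowed. Moreover, every pair that stays allowed satisfies

$$
g_{\hat b}(x,a)\le(V_{\hat b}-V_{\hat b-\beta})(x)+(Q_{\hat b+\beta}-Q_{\hat b})(x,a). \tag{14}
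$$

Fix a policy $\pi$ that stays allowed. Let $G_i$ be the sum of $\hat q^\pi(z)g_{\hat b}(z)$ over the pairs in layers before $i$. We sum (14) over layer $i$ with weights $\hat q^\pi$ and bound the two terms separately.

For the first term, let $\pi'$ follow $\pi$ before layer $i$ and $\hat\pi$ from layer $i$ on. Then $\hat\Delta(\pi')=G_i$. Evaluating $\hat\pi$ under the reward $\hat b-\beta$ and using (13), the first term is at most

$$
\langle\hat q^{\pi'},\beta\rangle\le2\alpha(\epsilon+G_i).
$$

For the second term, let $\pi''$ follow $\pi$ through layer $i$ and then act optimally for $\hat b+\beta$. Its expected sum of gaps after layer $i$ is $\hat\Delta(\pi'')-G_{i+1}\ge0$. By (13) and $2\alpha\le1$, the second term is at most

$$
\langle\hat q^{\pi''},\beta\rangle-\big(\hat\Delta(\pi'')-G_{i+1}\big)\le2\alpha(\epsilon+G_{i+1}).
$$

It follows that $G_{i+1}-G_i\le4\alpha(\epsilon+G_{i+1})$, that is,

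$$
\epsilon+G_{i+1}\le\frac{\epsilon+G_i}{1-4\alpha}.
$$

Now take $\pi=\rho[\omega]$, where $k\le h$ satisfy (2). Then $G_k\le\hat\Delta(\rho)$ and $G_{h+1}=\hat\Delta(\pi)$. Also, $(1-4\alpha)^{h-k+1}\ge1-4\alpha\log_2D=1/2$. Hence $c(\rho[\omega])\le2c(\rho)$.

**Part 3.** Since $q^\sigma\ge\hat q^\sigma$, a significant pair $z$ has at least $\nu(z)=nF(z)/m$ expected visits. On $\mathcal E$, the new estimates satisfy $|\hat b-b|\le\beta\le L$ at all allowed pairs, and

$$
\beta(z)\le3\sqrt{\frac{v(z)\ell}{\nu(z)}}+\frac{10L\ell}{\nu(z)}\qquad(z\in\mathcal S).
$$

Indeed, this follows from (6) if $\nu(z)\ge8\ell$, and otherwise the right side exceeds $L$.

Put $t=D\ell^2/n=(\alpha\epsilon'/(112L))^2\le1$. By part 2 and Lemma 2, every allowed $\pi$ satisfies

$$
\sum_{z\in\mathcal S}\frac{\hat q^\pi(z)\,\ell}{\nu(z)}\le2t\,c(\pi).
$$

Pairs outside $\mathcal S$ have $\hat q^\pi(z)\le\theta c(\pi)$. The Cauchy–Schwarz inequality and Lemma 3(3) now give

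$$
\langle\hat q^\pi,\beta\rangle\le3\sqrt{6L^2t\,c(\pi)}+20Lt\,c(\pi)+DL\theta\,c(\pi)\le\big(28L\sqrt t+D\eta^2\big)c(\pi)\le\tfrac12\alpha\epsilon'c(\pi).
$$

By part 1 and $\epsilon'\le\epsilon$, we have $\epsilon'c(\pi)\le2(\epsilon'+\Delta(\pi))$. Thus (7) holds with $\epsilon'$ in place of $\epsilon$, and the new estimates are $\epsilon'$-accurate. ∎
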